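# Minimal number of strings for stability and approximate shape control of multi-pass clustered tensegrity systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how few strings a clustered tensegrity system (CTS) needs. The structures are free-standing, unloaded, and of class 1, with rigid bars and frictionless point pulleys. Strings may pass repeatedly between the same two nodes, and stability is local. We first prove that a stable three-dimensional CTS with $b$ bars and $k\ge1$ strings exists if and only if $b\ge3$ and $b+k\ge7$. In particular, one sliding loop of string can hold six disjoint bars, and no fewer. We then consider an arbitrary smooth, collision-free motion of finitely many bars, parametrized by an $m$-dimensional simplex. After auxiliary bars are added, $m+1$ strings reproduce this motion to any accuracy, through stable equilibria in which no members collide. The number $m+1$ is optimal for families with $m$ independent shape parameters. Thus one winch and one passive elastic string suffice to follow any prescribed deployment approximately and quasi-statically. No bound is obtained on the number of auxiliary bars or string passes.

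## 1. Introduction

A class-1 tensegrity holds its bars apart using only a network of strings [1]. The strings greatly outnumber the bars, and a morphing structure may need a motor on many of them. Clustering lowers this cost by running one string over several pulleys. Its price is stiffness, because a clustered string controls only the sum of the lengths of its segments.

This trade-off has been studied structure by structure. For example, Moored and Bart-Smith analyzed the mechanisms and stability of a given clustering [2]. Bel Hadj Ali *et al.* computed clustered equilibria by dynamic relaxation [3]. Ma *et al.* derived the dynamics and a shape control law for a given CTS [4], and later included the size of the pulleys [5]. In the design of a deployable Levy dome, Ma *et al.* found that stability required three strings in each group of members [6]. However, these analyses do not say how far clustering can go. To my knowledge, it was not known whether one frictionless string can stabilize any free-standing spatial arrangement of disjoint bars. Nor was it known whether a more complicated motion requires more strings.

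This paper answers both questions for rigid bars and ideal pulleys, without external loads, when strings may pass repeatedly between the same nodes.

- **Stability (Theorem 4.1).** A locally stable spatial CTS with $b$ bars and $k\ge1$ strings exists exactly when $b\ge3$ and $b+k\ge7$. By comparison, first-order rigidity with a prestress requires $k\ge5b-5$.
- **Shape control (Theorem 5.1 and Proposition 5.5).** With auxiliary bars, $m+1$ strings approximate any smooth collision-free family of bar positions over an $m$-simplex. In general, $m$ strings do not.

The closest precedents for the second result are the universality theorems for linkages that go back to Kempe. Kapovich and Millson proved a general planar version [7]. Abel *et al.* removed crossings, with the output points translated apart [8]. Miranda treated embedded polyhedral linkages [9]. Those results are exact, but they use rigid members joined by hinges. The result here is approximate, but no two rigid members touch, and the prescribed bars may wind around one another in a common workspace.

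The remaining sections proceed as follows. Section 2 fixes the model. Section 3 relates the number of strings to a Morse index and gives rules for assembling structures. Section 4 proves the counting rule. Section 5 proves the shape control results. Section 6 gives examples, and Section 7 concludes.

## 2. Notations of the multi-pass CTS

### 2.1 Assumptions on the members

**Assumption 2.1.**

**Bars:** 1) Bars are rigid straight segments. 2) The nodes are the ends of the bars, and each node belongs to one bar.

**Strings:** 1) A string is an open or closed walk on the nodes, each step joining nodes of different bars. 2) Its tension is uniform and nonnegative. 3) A pair of nodes may be joined by several passes, of one string or of several, as in a block and tackle.

**Joints and loads:** 1) Pulleys are frictionless points. 2) There are no supports or external loads.

A pair of nodes joined by at least one pass is a *segment*. Bars and segments are *members*, and all members have positive length.

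A structure is *spatial* if its nodes are not coplanar. It is *contact-free* if its nodes are distinct and any two members meet at most in a common node. The passes along one segment count as one member. Both properties are preserved by small displacements.

### 2.2 Coordinates and clustering matrix

The nodal vectors $\mathbf n\in\mathbb R^{6b}$ with the given bar lengths form a manifold $\mathcal P$ of dimension $5b$. Its points are *placements* and its tangent vectors are *motions*. A motion is *trivial* if it comes from a rigid motion of space.

For a member $e$, let $h_e$ be its vector, $l_e=|h_e|$, and $u_e=h_e/l_e$. For nodal velocities $v$, let $v_e$ be the relative velocity of the ends of $e$, and let $v_e^\perp$ be its component normal to $u_e$.

The entry $S_{je}$ of the clustering matrix counts the passes of string $j$ along segment $e$. For a tension vector $T\ge0$, $T\ne0$, the string lengths and segment forces are

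$$
L_j=\sum_eS_{je}l_e,\qquad t_e=\sum_jT_jS_{je}.
$$

For any real weights $t$ on the segments, write $E_t=\sum_et_el_e$.

### 2.3 Equilibrium and stability

A placement is an equilibrium if there are bar forces, negative in compression, such that

$$
\sum_{\text{members}}t_e\,u_e\cdot v_e=0\qquad\text{for all }v\in\mathbb R^{6b}. \tag{1}
$$

Equivalently, it is a critical point of $E_t$ on $\mathcal P$. The bar forces depend continuously on the placement and the segment forces. The Hessian of $E_t$ on $\mathcal P$ is

$$
Q(v)=\sum_{\text{members}}\frac{t_e}{l_e}\,|v_e^\perp|^2, \tag{2}
$$

the prestress stiffness in the form given by Guest [10]. Trivial motions lie in its kernel.

An equilibrium is *stable* if $Q(v)>0$ for every nontrivial motion with $dL_j(v)=0$ for all $j$. This is prestress stability [11] for clustered strings. It is *strongly stable* if $Q(v)>0$ for every nontrivial motion.

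The *index* $\nu$ is the number of nonpositive eigenvalues of $Q$ on motions modulo trivial motions. Nondegeneracy is always understood modulo rigid motions, and all minima are local.

We repeatedly use the implicit function theorem in the following form. A nondegenerate critical point persists, with the same index, under small changes of the data. So does a continuous family of such points over a compact parameter set.

## 3. Statics and the number of strings

### 3.1 Lower bounds

The next proof uses affine motions, as in Connelly's stress theory [12].

**Lemma 3.1.** *A stable equilibrium with $k$ strings has $k\ge\nu+1$. Every spatial equilibrium has*

$$
\nu\ \ge\ 6-\dim\operatorname{span}\{h_eh_e^T: e\text{ a bar}\}\ \ge\ 6-b. \tag{3}
$$

*Proof.* At equilibrium, $\sum_jT_j\,dL_j=0$ on motions. The common kernel of the $dL_j$ therefore has codimension at most $k-1$. This proves the first claim.

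Let $A$ be a symmetric matrix with $h_e^TAh_e=0$ for every bar, and give each node $x$ the velocity $Ax$. This is a motion. It is nontrivial for $A\ne0$, because the structure is spatial.

Equation (1), applied to the velocities $A^2x$, gives $\sum(t_e/l_e)|Ah_e|^2=0$. Hence

$$
Q(v)=-\sum_{\text{segments}}\frac{t_e}{l_e}\,(u_e\cdot Ah_e)^2\le0. \tag{4}
$$

Counting the admissible matrices $A$ proves (3). ∎

### 3.2 From real weights to strings

Consider a spatial equilibrium with positive real weights on its segments. We call it *braced* if:

1. Every bar is compressed.
2. The segments form a connected graph on all nodes.
3. Only trivial motions satisfy $dl_e(v)=0$ for every segment.

A braced equilibrium of index zero is a *frame*.

**Lemma 3.2.** *Suppose a braced equilibrium has index $\nu$.*

*(a) Every sufficiently close placement is a braced equilibrium of index at most $\nu$, for nearby weights. Almost all these placements are contact-free.*

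*(b) Arbitrarily close to it, there is a stable contact-free CTS with $\nu+1$ closed strings. All its strings are in tension and all its bars are compressed.*

*Proof.* (a) By condition 3, the linear map $t\mapsto dE_t$ is onto the covectors that vanish on trivial motions. This remains true nearby, so its kernel varies continuously. The remaining conditions are open. Almost every placement has no four coplanar nodes, and is therefore contact-free.

(b) By (a), we may assume that the placement is contact-free. Work modulo rigid motions, and choose a subspace $W$ of codimension $\nu$ on which $Q$ is positive definite. By condition 3, there are signed weights $\tau_1,\dots,\tau_\nu$ with $W=\bigcap_j\ker dE_{\tau_j}$. Scale them down so that the rows

$$
S_j=t+\tau_j\quad(1\le j\le\nu),\qquad S_0=t-\sum_j\tau_j
$$

are positive.

These rows sum to $(\nu+1)t$, and $dL_j=dE_{\tau_j}$ for $j\ge1$. The placement is thus a nondegenerate minimum of $L_0$ under the independent constraints that $L_1,\dots,L_\nu$ are fixed. All its multipliers equal one.

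This constrained minimum persists, with positive multipliers, when $S$ is replaced by a close rational matrix. Multiply that matrix by an integer that makes all entries even integers. Each row now describes a connected multigraph with even degrees. An Euler circuit of it is the required string. ∎

Thus the bound $k\ge\nu+1$ is attained arbitrarily close to every braced equilibrium.

### 3.3 Assembly of frames

Highly tensioned frames behave like rigid bodies. Take one or more frames on disjoint sets of bars, with combined weights $t$, and possibly some loose bars. Let $\mathcal N\subset\mathcal P$ consist of the placements in which each frame is moved rigidly and the loose bars are arbitrary.

**Lemma 3.3.** *Let $w(s)$ be weights on additional segments, continuous in a parameter $s$ in a compact set. Let $\mathbf n(s)$ be a continuous family of nondegenerate minima of $E_{w(s)}$ on $\mathcal N$.*

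*For large $K$, the weights $Kt+w(s)$ have a continuous family of nondegenerate minima on $\mathcal P$. It converges uniformly to $\mathbf n(s)$ as $K\to\infty$. The bars of the frames are compressed, and the forces in the loose bars converge to their values at $\mathbf n(s)$.*

*Proof.* Near $\mathcal N$, use coordinates $(y,z)$, where $y\in\mathcal N$ and $z$ describes the deformations of the frames. Remove the overall rigid motion by fixing the position of the first frame.

The function $E_t$ depends only on $z$, and has a nondegenerate minimum at $z=0$. With $G=E_{w(s)}$, the equilibrium equations are

$$
\partial_yG=0,\qquad \partial_zE_t+K^{-1}\partial_zG=0.
$$

At $K^{-1}=0$, their Jacobian is block triangular with positive definite diagonal blocks. The implicit function theorem gives the family.

The Hessian of $KE_t+G$ is positive definite for large $K$, by taking the Schur complement of its $yy$ block. The bar forces in each frame, divided by $K$, tend to their original negative values. The forces in the loose bars converge by continuity. ∎

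Let $x$ be interior to the convex hull of nodes $a_1,\dots,a_q$, and distinct from them. Write $x=\sum\mu_ia_i$ with $\mu_i>0$ and $\sum\mu_i=1$. For the weights $w_i=\mu_i|x-a_i|$, the point $x$ is a nondegenerate minimum of

$$
x'\longmapsto\sum_iw_i|x'-a_i|.
$$

This is the classical Fermat–Weber equilibrium, and we call these segments a *tie*. Their directions span $\mathbb R^3$. A small change of the weights therefore produces any prescribed small resultant at $x$.

**Lemma 3.4.** *Suppose each end of a loose bar has a tie to nodes of a frame. After an arbitrarily small displacement, the bar, the ties, and the frame form a frame for suitable weights.*

*Proof.* Adjust the ties so that they compress the bar with a small force $f>0$. With the frame held fixed, the Hessian is the positive definite contribution of the ties plus $O(f)$. Apply Lemma 3.3.

The segment graph remains connected. A motion that preserves all segments is trivial on the old frame, and the ties force the two new nodes to follow it. ∎

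## 4. Minimal numbers of bars and strings

**Theorem 4.1.** *Let $b,k\ge1$. Under Assumption 2.1, a stable spatial CTS with $b$ bars and $k$ strings exists if and only if*

$$
b\ge3\qquad\text{and}\qquad b+k\ge7.
$$

*It can then be chosen contact-free, with all bars compressed and all strings in tension.*

Lemma 3.1 gives $b+k\ge7$. One bar is not spatial. Two skew bars admit no nonzero self-stress, since the three possible member directions at each node are independent. This proves necessity.

For sufficiency, we construct braced equilibria of index at most $\max(6-b,0)$. The main cases are $b=4,5,6$.

### 4.1 A tetrahedron with overshooting bars

Take the tetrahedron with vertices

$$
c_1=(0,0,0),\quad c_2=(3,0,1),\quad c_3=(3,3,0),\quad c_4=(0,3,1).
$$

Edges $13$ and $24$ have length $\sqrt{18}$, and the other four have length $\sqrt{10}$.

Place bars along $12,34,13,24$, and along $b-4$ of the edges $14,23$. If bar $i$ lies on an edge of length $d_i$, extend it past both vertices by $\rho\alpha_i$. Here $\alpha_i>0$, and $\rho>0$ will be small. The bars cross at the vertices, but Lemma 3.2 will remove these contacts.

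Let bars $i$ and $j$ cross at a vertex $c$. Orient their directions $u_i,u_j$ toward the near ends $c+\rho\alpha_iu_i$ and $c+\rho\alpha_ju_j$. The point $c$ is a convex combination of the ends of bar $i$. Its coefficient is

$$
\mu_i=\frac{\rho\alpha_i}{d_i+2\rho\alpha_i}
$$

at the far end, and $1-\mu_i$ at the near end.

Join each end of bar $i$ to each end of bar $j$. Give each such segment the force density $t_e/l_e$ equal to the product of the coefficients of its two ends. Give bar $i$ the force density $-\mu_i(1-\mu_i)$, and similarly for bar $j$.

This is the usual self-stress of a crossed quadrilateral. Indeed, let $x,x'$ be the ends of one bar, with coefficients $\mu,1-\mu$. The segments exert on $x$ the force $\mu(c-x)=\mu(1-\mu)(x'-x)$, which the bar cancels.

Add these self-stresses over all crossing pairs, with factors $\eta_{ij}/(\alpha_i\alpha_j)$, where $\eta_{ij}>0$. The result is an equilibrium with every bar compressed.

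### 4.2 Expansion of the stiffness

Describe a motion by the affine velocity field that it induces on the line of each bar. This identifies the spaces of motions for all $\rho$. At a vertex $c$, write the velocity of the point $c+\sigma u_i$ as $p_i+\sigma\dot u_i$, where $\dot u_i\perp u_i$.

The segment between two near ends has the direction of $\alpha_iu_i-\alpha_ju_j$, independently of $\rho$. All directions and force densities in (2) are therefore smooth at $\rho=0$, and

$$
Q=Q_0+\rho Q_1+O(\rho^2).
$$

Only the segments between near ends contribute to $Q_0$. Hence $Q_0\ge0$, and $Q_0$ vanishes exactly when, for every crossing pair,

$$
p_i-p_j=z\,(\alpha_iu_i-\alpha_ju_j)\quad\text{for some scalar }z. \tag{5}
$$

If three bars cross at a vertex, sum (5) cyclically. Independence of their directions shows that the three scalars agree. Each vertex $c_a$ thus has a scalar $z_a$ and a vector $\dot c_a$ such that

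$$
p_i=\dot c_a+z_a\alpha_iu_i
$$

for all bars through it.

For a bar $i$ along $c_{a'}c_a$, oriented toward $c_a$, it follows that

$$
\dot c_a-\dot c_{a'}=d_i\dot u_i-\alpha_i(z_a+z_{a'})u_i.
$$

Regard the $\dot c_a$ as velocities of the vertices of the tetrahedron. Then $\dot u_i$ is the rate of change of the edge direction, and the edge length changes at the rate

$$
\dot d_i=-\alpha_i(z_a+z_{a'}). \tag{6}
$$

We now compute $Q_1$ on $\ker Q_0$, first for one crossed quadrilateral without its factor. By (5), the near–near segment contributes $O(\rho^2)$. So does the far–far segment, whose force density is $\mu_i\mu_j$.

Let $\Pi_i$ be the projection normal to $u_i$. Bar $i$ and the segment from its far end to the near end of bar $j$ contribute to $Q_1$ the amount

$$
\frac{\alpha_i}{d_i}\Big(|\Pi_i(p_i-p_j)-d_i\dot u_i|^2-d_i^2|\dot u_i|^2\Big)
=\alpha_i\alpha_j\Big(z^2\,\frac{\alpha_j\sin^2\theta_{ij}}{d_i}+2z\,u_j\cdot\dot u_i\Big),
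$$

where $\cos\theta_{ij}=u_i\cdot u_j$. Add the symmetric term and sum over the crossing pairs. On $\ker Q_0$, this gives

$$
Q_1=\sum_a\ \sum_{\{i,j\}\text{ at }c_a}\eta_{ij}\left[z_a^2\sin^2\theta_{ij}\Big(\frac{\alpha_j}{d_i}+\frac{\alpha_i}{d_j}\Big)+2z_a\,(\cos\theta_{ij})^{\boldsymbol\cdot}\right]. \tag{7}
$$

### 4.3 Choice of the parameters

On $\ker Q_0$, impose the $6-b$ linear conditions that the edges without bars keep their lengths. Together with (6), these determine all six edge rates from $z=(z_1,\dots,z_4)$. If $z=0$, the tetrahedron moves rigidly and the motion is trivial.

By the law of cosines, (7) is now a quadratic form in $z$. Its coefficients are polynomials in $\alpha$ and $\eta$. We may therefore first test it at boundary values of these parameters:

- Set $\alpha=1$ on $12$ and $34$, and $\alpha=0$ on the other bars.
- Set $\eta=1$ for the four pairs consisting of one of $12,34$ and one of $13,24$. Set $\eta=0$ for the other pairs.

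One pair remains at each vertex. For this pair, $d_i=\sqrt{10}$, $d_j=\sqrt{18}$, and the third side of the face has length $\sqrt{10}$. Only $d_i$ varies, and

$$
\sin^2\theta_{ij}=\frac{11}{20},\qquad
\frac{\partial\cos\theta_{ij}}{\partial d_i}=\frac{d_i^2+10-d_j^2}{2d_i^2d_j}=\frac1{10\sqrt{18}}.
$$

Equations (6) and (7) give

$$
\sqrt{18}\,Q_1=\frac{11}{20}|z|^2-\frac15(z_1+z_2)^2-\frac15(z_3+z_4)^2\ \ge\ \frac3{20}|z|^2. \tag{8}
$$

Replace the zero parameters by positive values small enough to keep this form positive definite.

Extend the $6-b$ conditions linearly to all motions modulo trivial ones, and let $W$ be their common kernel. Then $Q$ is positive definite on $W$ for small $\rho>0$. Otherwise, unit vectors with $Q\le0$ would have a limit point $v\in W$ as $\rho\to0$. Since $Q_0\ge0$, this limit would satisfy $Q_0(v)=0$ and $Q_1(v)\le0$, a contradiction. Hence $\nu\le6-b$.

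### 4.4 Completion of the proof

The equilibrium just constructed is nondegenerate. To see this, suppose that (4) vanishes for a bar-preserving symmetric matrix $A$. Every face of the tetrahedron carries a crossed quadrilateral, whose members have at least three directions. The quadratic form of $A$ therefore vanishes on the directions of all four faces, so $A=0$. Thus $Q$ has $6-b$ negative eigenvalues, and the others are positive.

Add a small weight to every pair of nodes on different bars. The equilibrium persists with index $6-b$. It is now braced, because a complete graph on a spatial point set is infinitesimally rigid. This settles $b=4,5,6$.

For $b>6$, start from the six-bar frame and attach short bars inside its convex hull by Lemma 3.4.

For $b=3$, use the three diagonals of a regular octahedron, with equal weights on its twelve edges. This is a braced equilibrium. The form $Q$ is positive definite on the six-dimensional space of relative translations of the bars. Hence $\nu\le9-6=3$.

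Lemma 3.2(b) now gives a CTS with $\max(7-b,1)$ strings. Larger values of $k$ follow by duplicating a string and dividing its tension. ∎

## 5. Shape control with the minimal number of strings

### 5.1 Shape objectives

Let $m\ge0$, and let

$$
\Delta=\Big\{s\in\mathbb R^{m+1}: s_j\ge0,\ \sum_{j=0}^ms_j=1\Big\}.
$$

A *shape objective* consists of finitely many bars $B_1(s),\dots,B_N(s)$ of fixed lengths. Their ends depend smoothly on $s\in\Delta$, and the bars are pairwise disjoint for every $s$.

**Theorem 5.1.** *For every shape objective and every $\varepsilon>0$, there is a CTS satisfying Assumption 2.1 that consists of these bars, finitely many auxiliary bars, and $m+1$ closed strings. It has a continuous family of placements $\mathbf n(s)$, $s\in\Delta$, with the following properties.*

1. *For every nonzero tension vector proportional to $s$, the placement $\mathbf n(s)$ is a strongly stable equilibrium with all bars compressed.*
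2. *Every $\mathbf n(s)$ is contact-free.*
3. *The ends of each prescribed bar in $\mathbf n(s)$ lie within $\varepsilon$ of the corresponding ends of $B_a(s)$.*

As for any free-standing structure, every rigid displacement of $\mathbf n(s)$ is also an equilibrium.

The proof mounts the prescribed bars on a slender mast. The stiffness of a hinge in this mast is proportional to its tension, so its rotation is a rational function of $s$ to first order. Sums of these functions can approximate any dependence on $s$.

### 5.2 A mast with programmable hinges

Fix a unit vector $\mathbf e$. Scale and place the six-bar frame so that the segment $[0,\mathbf e]$ is interior to its convex hull. Call its twelve nodes *outer*.

By Lemma 3.4, attach two short skew bars near $\mathbf e$. Choose them so that their four ends are interior both to this hull and to its translate by $\mathbf e$. Call these nodes *inner*, and call the resulting frame $F$ a *link*.

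The *straight mast* consists of the links $F+i\mathbf e$, $i\in\mathbb Z$, together with their hinges. Hinge $i$ ties each inner node of link $i$ to all outer nodes of link $i+1$.

**Lemma 5.2.** *The link can be chosen so that the straight mast is contact-free and has no node on its axis.*

*Proof.* By Lemma 3.2(a), we may choose the placement of $F$ generically in an open set. Project along $\mathbf e$. Generically, no node projects to the origin, and no three nodes of $F$ have collinear projections.

The *type* of a node of the mast is the node of $F$ of which it is a translate. The two ends of a member have different types. Consider two distinct members.

- If they have no type in common, their four ends are generically not coplanar. This is a countable collection of generic conditions.
- If they have one type in common, their projections meet only at an endpoint. The members can then meet only in a common node.
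- If they have both types in common, they cross the same strip parallel to $\mathbf e$. Their height differences on the two sides of the strip are integers that differ by at most one. These integers cannot have opposite signs, so the members can meet only in a common node. ∎

Regard two consecutive links as rigid. Fix the first as $F$, and place the second by $x\mapsto\mathbf e+gx$, where $g\in SE(3)$. Let $w^0$ be the weights of the four ties.

The inner nodes are not collinear, so $g=1$ is a nondegenerate minimum of the hinge energy. For the same reason, the differentials of the hinge segment lengths span the cotangent space of $SE(3)$. The minimizer $g(w)$ is therefore a smooth submersion near $w^0$. Hence there is a linear map $\tau$ from $\mathbb R^3$ to signed hinge weights such that

$$
g(w^0+\tau\xi)=\exp(\xi^\times)+O(|\xi|^2).
$$

Here $\xi^\times$ is the matrix of the cross product with $\xi$.

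Choose positive numbers $\lambda_0,\dots,\lambda_m$, and put $\lambda(s)=\sum_j\lambda_js_j$. Give string $j$ the hinge weights

$$
\lambda_jw^0+\tau\xi, \tag{9}
$$

which are positive for small $\xi$. Under tensions $s$, the total weights are $\lambda(s)w^0+\tau\xi$. Scaling all weights does not move a minimizer. The hinge therefore takes the position

$$
g=\exp\!\Big(\frac{\xi^\times}{\lambda(s)}\Big)+O(|\xi|^2), \tag{10}
$$

uniformly on $\Delta$.

**Lemma 5.3.** *The functions $1/\lambda(s)$, with all $\lambda_j>0$, span a dense subspace of $C(\Delta)$.*

*Proof.* We differentiate in the parameters, as in approximation by ridge functions [13]. The functions include $1/(1-a\cdot s)$ for all small $a\in\mathbb R^{m+1}$. Their derivatives in $a$ at zero are uniform limits of finite differences, and so lie in the closed span. Up to nonzero factors, these derivatives are all the monomials in $s$. The Weierstrass theorem finishes the proof. ∎

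### 5.3 An inextensible curve through the bars

**Lemma 5.4.** *Every shape objective admits a smooth family of embedded unit-speed arcs $\gamma(\cdot,s):[0,\Lambda]\to\mathbb R^3$ with the following property. There are disjoint closed intervals $I_a$ and closed intervals $J_a\subset\operatorname{int}I_a$, independent of $s$, such that $\gamma(\cdot,s)$ is straight on $I_a$ and maps $J_a$ onto $B_a(s)$.*

*Proof.* Fix $s^*\in\Delta$. Since $\Delta$ is contractible, there are smooth families of rigid motions $g_a(s)$ taking $B_a(s^*)$ to $B_a(s)$, with $g_a(s^*)=1$. By compactness, the bars have disjoint neighborhoods of a fixed radius.

Along the straight path from $s^*$ to $s$, cut off the velocity field of each $g_a$ inside the corresponding moving neighborhood. Add these fields and integrate. This gives diffeomorphisms $\Phi_s$ of $\mathbb R^3$, smooth in $s$, which agree with $g_a(s)$ on a fixed neighborhood of $B_a(s^*)$.

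Extend the bars at $s^*$ slightly, and join them into one smooth embedded arc. Its images under $\Phi_s$ contain the extended bars. Only the lengths of the connecting pieces depend on $s$.

We equalize these lengths by corrugations, following the idea of Nash [14]. For one connecting piece, fix a number $\Lambda'$ larger than all its lengths. Choose a nonzero bump function $\chi\ge0$ supported in the interior of its parameter interval, and a smooth unit normal field $\mathbf d(\sigma,s)$. Add to the curve the displacement

$$
\frac A\omega\,\chi(\sigma)\sin(\omega\sigma)\,\mathbf d(\sigma,s).
$$

The new length is convex in $A$, and is less than $\Lambda'$ at $A=0$. At $A=A_0$, it is at least

$$
A_0\int\chi\,|\cos\omega\sigma|\,d\sigma-\Lambda'-O(A_0/\omega).
$$

Choose $A_0$ with $\frac2\pi A_0\int\chi>2\Lambda'$, and then take $\omega$ large. This lower bound then exceeds $\Lambda'$ for every $s$. For $0\le A\le A_0$, the arc remains a smooth section of its tubular neighborhood, so it is embedded.

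By convexity, exactly one value $A(s)\in(0,A_0)$ gives length $\Lambda'$, and the derivative of the length in $A$ is positive there. Thus $A(s)$ is smooth. Treat every connecting piece in this way, and parametrize by arclength. ∎

### 5.4 Proof of Theorem 5.1

**Step 1: approximation of the curvature.** Take $\gamma$ from Lemma 5.4. Choose rotations $R(0,s)$, continuous in $s$, with $R(0,s)\mathbf e=\gamma'(0,s)$. Transport them by $R'=(\gamma'\times\gamma'')^\times R$, which gives Bishop's frame [15]. Then

$$
\gamma'=R\mathbf e,\qquad R'=R\kappa^\times, \tag{11}
$$

where $\kappa=R^T(\gamma'\times\gamma'')$ vanishes on every $I_a$.

Interpolate $\kappa$ linearly in $\sigma$ on a fine grid containing the ends of the $I_a$. Approximate its grid values by Lemma 5.3, keeping the value zero on the $I_a$. This approximates $\kappa$ uniformly by a function

$$
\sum_{q=0}^{r-1}\frac{\zeta_q(\sigma)}{\lambda^q(s)}, \tag{12}
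$$

where each $\lambda^q$ is a positive linear form, and each $\zeta_q$ is Lipschitz and vanishes on the $I_a$.

Replace $\kappa$ by (12), and solve (11) with the same initial data. We keep the names $\gamma$ and $R$. The curves change arbitrarily little in $C^1$. They remain embedded, are straight on the $I_a$, and represent the prescribed bars within $\varepsilon/2$. By compactness, there is $c>0$ such that

$$
|\gamma(\sigma,s)-\gamma(\sigma',s)|\ge c\,|\sigma-\sigma'|\qquad\text{for all }\sigma,\sigma',s. \tag{13}
$$

**Step 2: a chain of rigid links.** Let $\delta=\Lambda/M$, with $M$ large. Use links $0,\dots,M$, scaled by $\delta$ and placed by $x\mapsto X_i+\delta R_ix$. Scaling does not change the equilibrium weights. Set $X_0=\gamma(0,s)$ and $R_0=R(0,s)$.

For hinge $i$, take $q\equiv i\pmod r$. Use (9) with $\lambda=\lambda^q$ and $\xi=r\delta\,\zeta_q(i\delta)$. By (10),

$$
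X_{i+1}=X_i+\delta R_i\mathbf e+O(\delta^2),\qquad
R_{i+1}=R_i\Big(I+r\delta\,\frac{\zeta_q(i\delta)^\times}{\lambda^q(s)}\Big)+O(\delta^2).
$$

Any $r$ consecutive steps form an Euler step of length $r\delta$ for (11), with error $O(\delta^2)$. The discrete Gronwall inequality gives

$$
X_i=\gamma(i\delta,s)+O(\delta),\qquad R_i=R(i\delta,s)+O(\delta),
$$

uniformly in $i$ and $s$.

**Step 3: absence of contacts.** Call link $i$ together with hinge $i$ a *cell*. Cell $i$ lies within $C\delta$ of $\gamma(i\delta,s)$, where $C$ is independent of $\delta$, $i$, and $s$. By (13), cells with $|i-i'|>2C/c$ are disjoint.

Any other pair of cells lies in a run of boundedly many consecutive cells. After rescaling and a rigid motion, this run is within $O(\delta)$ of a piece of the straight mast. Lemma 5.2 therefore shows that the chain is contact-free for all $s$ when $\delta$ is small.

**Step 4: the prescribed bars.** A hinge with $i\delta\in I_a$ has $\xi=0$ and does not move. Give these hinges the fixed weights $w^0$. Together with the links that they join, they form a straight *block*, which moves rigidly with $s$. For small $\delta$, different blocks share no link.

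Place the $a$th prescribed bar on the axis of its block, over the parameter interval $J_a$. Each end is interior to the hull of the outer nodes of a nearby link. Tie it to those nodes.

This bar and its ties lie within $O(\delta)$ of $\gamma(J_a,s)$. Every member outside the block lies within $O(\delta)$ of $\gamma([0,\Lambda]\setminus\operatorname{int}I_a,s)$. By (13), the two sets of members are disjoint for small $\delta$. Fix such a $\delta$, small enough that the position error is below $3\varepsilon/4$.

Now apply three operations to each block:

1. Lemma 3.3 turns the block into a single frame. Its hinges supply the connectivity and bracing conditions.
2. Lemma 3.4 attaches the prescribed bar.
3. Lemma 3.2(a) removes all contacts inside the resulting frame.

These operations move the nodes arbitrarily little. The remaining hinges therefore keep continuous families of nondegenerate minima, close to the old ones. By compactness of $\Delta$, no new contact appears.

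**Step 5: the strings.** We now have a chain of frames. The hinge energies depend on independent relative positions, so their sum has a continuous family of nondegenerate minima on $\mathcal N$.

Apply Lemma 3.3. Give string $j$ the weights $Kt$ inside the frames and the weights (9) on the remaining hinges. Since $\sum s_j=1$, the total weights under tensions $s$ are those required by the lemma.

For large $K$, properties 1–3 hold for these positive real weights. They are open conditions, uniformly on $\Delta$, so they also hold for close rational weights. Multiply by a common integer to make the weights even integers, and route each string along an Euler circuit. ∎

### 5.5 Optimality

**Proposition 5.5.** *Suppose that $m\ge1$ distances between ends of the prescribed bars have independent differentials at an interior point of $\Delta$. For small enough $\varepsilon$, any CTS under Assumption 2.1 that follows the objective within $\varepsilon$ through a continuous family of stable equilibria has at least $m+1$ strings.*

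*Proof.* Let the CTS have $k$ strings, and let $D:\mathcal P\to\mathbb R^m$ record these distances. Let $\Sigma$ be the set of placements that are stable equilibria for some tension vector.

By the Tarski–Seidenberg theorem, $\Sigma$ is semialgebraic. It is therefore a finite union of smooth manifolds on each of which the semialgebraic map $L=(L_j)$ has constant rank [16]. This rank is at most $k-1$, because $\sum T_j\,dL_j=0$.

Let $v$ be tangent to one of these manifolds, with $dL(v)=0$. By the constant rank theorem, $v$ is tangent to a curve on which all $L_j$ are constant. Thus $Q(v)=0$. Stability makes $v$ trivial, so $dD(v)=0$.

Hence $D$ has rank at most $k-1$ on each manifold. If $k\le m$, Sard's theorem shows that $D(\Sigma)$ has measure zero.

Along the objective, however, the $m$ distances are a local diffeomorphism of the parameter. By the Brouwer degree, the image of every sufficiently close continuous map contains a ball. The required closeness depends only on the objective. This is a contradiction. ∎

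### 5.6 Control by rest lengths

**Corollary 5.6.** *With linearly elastic strings, the approximation in Theorem 5.1 can be obtained quasi-statically with $m$ winches and one passive string. Every placement in the family is a nondegenerate minimum of the strain energy.*

*Proof.* Extend the objective to a slightly larger simplex, and apply Theorem 5.1 there. The original objective then corresponds to tension ratios with all $s_j>0$.

Let $a_j$ be the axial rigidity of string $j$, and write $L_j=L_j(\mathbf n(s))$. Fix a positive rest length $r_0<\min_sL_0$, and set

$$
T_0=a_0\,\frac{L_0-r_0}{r_0},\qquad T_j=T_0\,\frac{s_j}{s_0},\qquad r_j=\frac{a_jL_j}{a_j+T_j}\quad(j\ge1).
$$

The last formula is the conversion from tension to rest length used in [4]. These rest lengths are continuous in $s$ and give tensions proportional to $s$. The Hessian of the strain energy is

$$
Q+\sum_j\frac{a_j}{r_j}(dL_j)^2,
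$$

which is positive on every nontrivial motion. ∎

## 6. Examples

### 6.1 A planar clustered T-bar

This example shows why the projection in (2) matters. Take crossing bars with ends $(\pm a,0)$ and $(0,\pm c)$. Give the four outer segments force density $1$ and the bars force density $-1$. Cluster the two segments that meet at the top node.

Move only the top node, horizontally and with unit speed. This preserves every bar and string length to first order, and

$$
Q=\frac{2c^2}{a^2+c^2}-1=\frac{c^2-a^2}{a^2+c^2}.
$$

The structure is unstable when $a>c$.

The geometric stiffness in the arXiv version of [4] has $|v_e|^2$ in place of $|v_e^\perp|^2$, and gives the value $1$ for all $a,c$. The two expressions agree on motions that preserve each segment. They differ when a string slides.

### 6.2 The prism and the six-bar icosahedron

A three-bar prism needs at least four strings, by Theorem 4.1. The usual tensegrity icosahedron has six bars, but they have only three directions. By (3), it also needs at least four strings, whatever their routing.

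The six bars of Section 4 are close to the edges of a tetrahedron and admit no bar-preserving affine deformation. One string holds them.

### 6.3 A jumble of bars and a braid

With $m=0$, Theorem 5.1 applies to any finite collection of disjoint bars. After auxiliary bars are added, one loop of string holds them within any prescribed tolerance.

With $m=1$, the bars may be made to braid around one another in any prescribed smooth, collision-free way. By Corollary 5.6, one winch follows the whole sequence approximately. A longer sequence may need more auxiliary bars and passes, but it needs no further string.

## 7. Conclusion

For free-standing, unloaded class-1 structures with rigid bars and ideal multi-pass strings, the minimal number of strings follows two sharp rules. Local stability in space is possible exactly when $b\ge3$ and $b+k\ge7$. With auxiliary bars, approximate collision-free morphing with $m$ independent shape parameters requires exactly $m+1$ strings, however complicated the motion is.

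The results are static or quasi-static, and they do not exclude other equilibria. The constructions use members of zero thickness and give no bound on the number of auxiliary bars or passes. Obtaining such bounds, and finding the corresponding rules when each segment is used only once, remain open.
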